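# How Many Privacy Regimes Does a Linear Bandit Have? A Geometric Analysis of Regret under Global Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a $K$-armed bandit with $\epsilon$-global Differential Privacy (DP), the optimal coefficient of $\log T$ in the regret has two regimes: up to constants, it is the non-private coefficient plus $K/\epsilon$. We ask how this coefficient depends on $\epsilon$ in a $d$-dimensional Gaussian linear bandit with gaps at most one. First, *its high-privacy behaviour is governed by the 1-summing constant of a normed space attached to the instance*. This constant has order $d$ for independent arms and for the hypercube, but order $\sqrt d$ for random action sets. Second, *we determine, up to a universal factor, all the privacy–regret curves that linear bandits can have*. They are the concave functions of $1/\epsilon$ that lie between two explicit envelopes. A linear bandit can therefore have any number of regimes, and the costs of privacy and of learning need not add up. With equal gaps, the regret can exceed their sum by a factor of order $d^{1/3}$, and this exponent is sharp. Our lower bound is attained exactly by an anytime algorithm, which also disproves the problem-dependent lower bound previously stated for this setting.

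## 1 Introduction

In a linear bandit, a learner repeatedly picks an action from a set $\mathcal A\subset\mathbb R^d$ and observes a noisy linear function of it. One action carries information about the others, so the best achievable regret depends on the geometry of $\mathcal A$ (Lattimore and Szepesvári, 2017). When rewards come from individuals, $\epsilon$-global DP requires that no single reward changes the law of the published actions by much.

Azize and Basu (2022) identified two regimes of hardness under this constraint. For large $\epsilon$, the KL-divergence determines the regret. For small $\epsilon$, it is replaced by $\epsilon$ times the Total Variation (TV) distance. They stated a lower bound of the same form for linear bandits, with a structure-dependent constant $\rho_a(\mathcal A)$ in the private term. The following example shows that some new geometric quantity is needed.

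**Example 1.** A catalogue contains a best item $(1,0)\in\mathbb R\times\mathbb R^n$ and variants $(1-\Delta,b)$, where $b$ describes $n$ attributes and $\Delta\le 1$. The parameter is $(1,0)$, so every variant has gap $\Delta$. In a first catalogue, each variant changes one attribute: $b\in\{e_1,\dots,e_n\}$. In a second, each variant changes all of them: $b\in\{\pm1\}^n$. Without privacy, the optimal coefficient of $\log T$ is exactly $2n/\Delta$ for both. With privacy, it has order $n/\Delta+n/\epsilon$ for the first and $n/\Delta+\sqrt n/\epsilon$ for the second.

We call the optimal coefficient of $\log T$, as a function of $\epsilon$, the *privacy–regret curve* of the instance. We study two questions.

1. *Which geometric quantity determines this curve as $\epsilon\to0$?*
2. *Which shapes can the curve take? In particular, does it always have two regimes?*

**Our Contributions.**

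1. *Hardness as Geometry.* We prove a problem-dependent lower bound $c_\epsilon$ (Theorem 1). As $\epsilon\to0$, the product $\epsilon c_\epsilon$ comes within 5% of $\sqrt{2\pi}$ times a 1-summing constant (Theorem 2). We evaluate this constant for several action sets (Proposition 1).

2. *Classification of Regimes.* Our main result is that concavity and a few explicit inequalities describe all privacy–regret curves, up to a factor of 32 (Theorem 3).

3. *Algorithm Design.* We give an anytime $\epsilon$-global DP algorithm that attains $c_\epsilon$ at every parameter (Theorem 4). Theorems 2 and 3 therefore describe the optimal regret itself.

**Related Works: Lower Bounds.** The non-private coefficient is the value of an optimisation problem (Graves and Lai, 1997; Lattimore and Szepesvári, 2017). For private Bernoulli bandits, Azize et al. (2025) replaced the minimum of KL and $\epsilon\,$TV by their infimal convolution, and matched the resulting bound up to any factor above one. Jourdan and Azize (2025) used this divergence for best-arm identification. Our $D_\epsilon$ is its dual form, and Lemma 2 is a version of their change-of-measure inequality. We claim neither as new. These works concern unstructured arms, where the geometry studied here does not arise. The 1-summing constant and its range are classical (Pietsch, 1967; Garling and Gordon, 1971).

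**Related Works: Algorithms.** Private elimination algorithms with worst-case guarantees for linear bandits appear in Hanna et al. (2022) and Azize and Basu (2024). Luu (2026) treats joint privacy and discusses recent worst-case rates. We borrow four ideas:

- episodes that forget old rewards (Sajed and Sheffet, 2019; Azize and Basu, 2022);
- estimating, testing and then committing (Lattimore and Szepesvári, 2017; Dong and Ma, 2023);
- clipped likelihood ratios as private test statistics (Canonne et al., 2019);
- designs with small support as a way to limit the cost of privacy (Hanna et al., 2022).

## 2 Background: Linear Bandits with Global DP

**Linear Bandits.** The action set $\mathcal A$ is finite and spans $\mathbb R^d$. At step $t$, the policy plays $A_t\in\mathcal A$ and observes $R_t\sim\mathcal N(\langle A_t,\theta\rangle,1)$. Write $\mu_a=\langle a,\theta\rangle$ and $\Delta_a=\max_b\mu_b-\mu_a$. Let $\mathcal A^*$ be the set of optimal actions and $\mathcal S=\mathcal A\setminus\mathcal A^*$. Sums over $a$ range over $\mathcal S$ unless stated otherwise.

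The regret is $\mathrm{Reg}_T(\theta)=\sum_a\Delta_a\mathbb E_\theta[N_a(T)]$, where $N_a(T)$ counts the pulls of $a$. A policy is *consistent* if $\mathrm{Reg}_T(\theta)=o(T^p)$ for all $p>0$ and all $\theta\in\mathbb R^d$. Throughout, $0<\Delta_-\le\Delta_a\le\Delta_+$ for all $a\in\mathcal S$.

**Definition 1 (Global DP).** Let $\pi(a^T\mid r^T)=\prod_{t\le T}\pi_t(a_t\mid a_1,r_1,\dots,a_{t-1},r_{t-1})$. The policy $\pi$ is $\epsilon$-global DP if
$$\pi(a^T\mid r^T)\le e^\epsilon\,\pi(a^T\mid r'^T)$$
for all $T$, all $a^T$, and all $r^T,r'^T\in\mathbb R^T$ that differ in one entry.

**The Space of Confusing Directions.** Optimal actions cannot detect a change of $\theta$ in the subspace
$$X=\{v\in\mathbb R^d:\langle b,v\rangle=0\text{ for all }b\in\mathcal A^*\},\qquad\text{normed by}\qquad\|v\|_\theta=\max_{a\in\mathcal S}\frac{|\langle a,v\rangle|}{\Delta_a}.$$
Up to sign, a unit vector is a change just large enough to make another action optimal. Let $n=\dim X$. If the optimal action is unique and nonzero, then $n=d-1$. Outside Theorems 1 and 4, we assume $n\ge1$.

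For an even function $g\ge0$, an allocation $\alpha\in[0,\infty)^{\mathcal S}$ is *$g$-feasible* if
$$\sum_a\alpha_a\,g(\langle a,v\rangle)\ge1\quad\text{for all }v\in X\text{ with }\|v\|_\theta=1.$$
Its *cost* is $\sum_a\alpha_a\Delta_a$. We write $\mathrm{val}(g)$ for the least cost of a $g$-feasible allocation. This value is nonincreasing in $g$, satisfies $\mathrm{val}(\lambda g)=\mathrm{val}(g)/\lambda$, and depends only on the restriction of $g$ to $[-\Delta_+,\Delta_+]$. The non-private coefficient is $c_\infty=\mathrm{val}(x^2/2)$.

## 3 Regret Lower Bounds and Privacy Regimes

**Problem-dependent Regret.** With $Y\sim\mathcal N(0,1)$, define
$$D_\epsilon(x)=\sup_{f:\mathbb R\to[0,\epsilon]}\Big\{\mathbb E f(Y)-\log\mathbb E e^{f(Y+x)}\Big\},\qquad c_\epsilon=\mathrm{val}(D_\epsilon),$$
where $f$ ranges over measurable functions.

**Theorem 1 (Problem-dependent lower bound).** Every consistent $\epsilon$-global DP policy satisfies, for every $\theta$,
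$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_T(\theta)}{\log T}\ge c_\epsilon .$$

Theorem 4 attains this bound, so $\epsilon\mapsto c_\epsilon$ is the privacy–regret curve.

*Consequences of Theorems 1 and 4.*

1. *Independent arms have two regimes.* If $\mathcal A$ is a basis, the coordinates $(\langle a,v\rangle)_{a\in\mathcal S}$ vary freely, so $\mathrm{val}(g)=\sum_a\Delta_a/g(\Delta_a)$. For $\Delta_+\le1$, Lemma 1(d) then shows that $c_\epsilon$ has order $c_\infty+n/\epsilon$.

2. *The earlier linear bound fails.* Theorem 5 of Azize and Basu (2022) bounds the coefficient below by the least cost subject to
$$\|a\|^2_{H_\alpha^{-1}}\le\min\{\Delta_a^2/2,\;3\epsilon\rho_a\Delta_a\}\quad(a\in\mathcal S),\qquad H_\alpha=\sum_{b\in\mathcal A}\alpha_bbb^\top.\tag{1}$$
Its proof sets $\rho_a=\sum_{b\in\mathcal A\setminus\{0\}}|\langle b,a-a^*\rangle|/\|b\|_2^2$.

   Take the two actions $a^*=(1,0)$ and $a=(1,\zeta)$, with $\theta=(1,-1/\zeta)$ and $\epsilon\le1$. Then $\Delta_a=1$, $\rho_a\le\zeta^2$ and $\|a\|^2_{H_\alpha^{-1}}=1/\alpha_a$. So (1) gives at least $1/(3\epsilon\zeta^2)$, whereas our algorithm achieves $1/D_\epsilon(1)\le4/\epsilon$. This is a contradiction for $0<\zeta\le1/4$. The error is in their Fact 2, which uses the semidefinite order to bound off-diagonal terms of an inverse matrix.

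**The High-privacy Regime.** Define
$$\sigma=\mathrm{val}(|x|)=\min\Big\{\sum_a\alpha_a\Delta_a:\ \alpha\ge 0,\ \ \|v\|_\theta\le\sum_a\alpha_a|\langle a,v\rangle|\text{ for all }v\in X\Big\}.$$
Summing the constraint over any $v_1,\dots,v_m\in X$ gives
$$\sum_i\|v_i\|_\theta\le\sigma\max_{\pm}\Big\|\sum_i\pm v_i\Big\|_\theta.\tag{2}$$
By Pietsch's domination theorem, $\sigma$ is the smallest constant in (2). It is thus the *1-summing constant* of $(X,\|\cdot\|_\theta)$, and it depends only on the isometry class of that space.

**Theorem 2 (High-privacy constant).** We have $\sqrt n\le\sigma\le n$. If $\Delta_+\le1$, then for every $\epsilon>0$,
$$\sqrt{2\pi}\,\frac\sigma\epsilon\ \le\ c_\epsilon\ \le\ \frac{\sqrt{2\pi}}{1-\Delta_+^2/24}\,\frac\sigma\epsilon+\frac{4\sigma^2}{\Delta_-}.$$

**Proposition 1 (Examples).** The constant $\sigma$ is unchanged by positive rescaling of $\theta$. Moreover:

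- (a) If $\mathcal A$ is a basis, then $\sigma=n$.
- (b) If $\mathcal A=\{\pm1\}^d$ and no coordinate of $\theta$ vanishes, then $\sigma\ge\lfloor d/2\rfloor$.
- (c) For the second catalogue of Example 1, $\sigma\le\sqrt{3n}$.
- (d) Fix $q>1$. Let $\mathcal A$ consist of $K$ independent $\mathcal N(0,I_d)$ vectors, where $100d\le K\le d^q$, and let $\theta\ne0$ be deterministic. Then $\sqrt{d-1}\le\sigma\le200q\sqrt d$ with probability tending to one as $d\to\infty$.

*Remark.* The saving from $d$ to $\sqrt d$ requires redundant exploration. Suppose a $D_\epsilon$-feasible allocation uses only $n$ actions. For each of them, some unit vector is orthogonal to the other $n-1$. By Lemma 1(d), the cost is then at least $\sqrt{2\pi}\,n/\epsilon$. Redundant actions spread every confusing direction over many rewards, as in Kashin's (1977) Euclidean sections of $\ell_1$.

**All Privacy Regimes.** Fix $n$ and $0<\Delta_-\le\Delta_+\le1$, and write $s=1/\epsilon$. For $u\in[n/\Delta_+,n/\Delta_-]$ and $w\in[\sqrt n,n]$, let
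$$U_{u,w}(s)=\min\Big\{u+\sqrt{n\Delta_+u}\;s,\quad\frac n{\Delta_-}+ns,\quad\frac{w^2}{\Delta_-}+ws\Big\}.$$
A function $\varphi$ on $[0,\infty)$ is *admissible* if it is concave and, for some such $u$ and $w$,
$$\max\{u,ws\}\le\varphi(s)\le U_{u,w}(s)\quad\text{for all }s\ge0.$$

**Theorem 3 (Classification of privacy–regret curves).**

- (a) For every instance with $\dim X=n$ and gaps in $[\Delta_-,\Delta_+]$, there is an admissible $\varphi$, with $u=c_\infty/2$ and $w=\sigma$, such that
$$\varphi(1/\epsilon)\le c_\epsilon\le16\,\varphi(1/\epsilon)\quad\text{for all }\epsilon>0.$$
- (b) For every admissible $\varphi$, there is an instance in $\mathbb R^{n+1}$, with a unique optimal action, $\dim X=n$ and gaps in $[\Delta_-,\Delta_+]$, such that
$$\varphi(1/\epsilon)\le c_\epsilon\le32\,\varphi(1/\epsilon)\quad\text{for all }\epsilon>0.$$

*Consequences of Theorem 3.* In items 1–3, all gaps equal $\Delta$. This forces $c_\infty=2n/\Delta$, so all these instances are equally hard without privacy.

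1. *Any number of regimes.* For an integer $J\ge1$, let $r=n^{1/(3J)}$. The function
$$\varphi(s)=\frac n\Delta\min_{j\in\{0,\dots,J\}}\big(r^j+r^{-j}\Delta s\big)$$
is admissible with $w=n^{2/3}$. Up to constants, it is alternately flat and proportional to $1/\epsilon$, with transitions at $\Delta/\epsilon=1,r,\dots,r^{2J}$. For fixed $J$ and large $n$, this gives $2J+2$ well-separated regimes.

2. *Any exponent.* For $\gamma\in(0,1)$, let $w=n^{1/(2-\gamma)}$. The function $\varphi(s)=\frac n\Delta\min_{1\le r\le w}(r^\gamma+r^{\gamma-1}\Delta s)$ is admissible. The resulting $c_\epsilon$ has order $\frac n\Delta(\Delta/\epsilon)^\gamma$ throughout $\Delta/w\le\epsilon\le\Delta$.

3. *Additivity fails by a factor of order $n^{1/3}$, and no more.* The last two lines of the envelope give
$$c_\epsilon\le16\min\{n/\sigma,\ \sigma^2/n\}\,(n/\Delta+\sigma/\epsilon)\le16\,n^{1/3}(c_\infty+\sigma/\epsilon).$$
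Conversely, take the instance of item 1 with $J=1$. Theorem 2, with $\epsilon\to0$, shows that it has $\sigma\le13n^{2/3}$. At $\epsilon=\Delta n^{-1/3}$,
$$c_\epsilon\ge n^{4/3}/\Delta\ge\tfrac1{15}\,n^{1/3}(c_\infty+\sigma/\epsilon).$$

4. *With unequal gaps, the failure is unbounded in the plane.* For $\tau\in(0,1)$, take $n=1$, $\Delta_+=1$, $\Delta_-=\tau^3$, $u=\tau^{-2}$ and $\varphi=U_{u,1}$. Then $c_\infty\le32\tau^{-2}$ and $\sigma=1$. At $\epsilon=\tau^2$, we get $c_\epsilon\ge\tau^{-3}\ge(c_\infty+\sigma/\epsilon)/(33\tau)$.

5. *No choice of $\rho_a$ makes (1) tight.* For any positive constants $\rho_a$, the value of (1) lies between $P/\epsilon$ and $c_\infty+P/\epsilon$, for some $P$ independent of $\epsilon$. If it is a valid lower bound for all $\epsilon$, Theorem 2 gives $P\le3\sigma$. It then loses the factors in items 3 and 4.

**Proof Technique.** On $[-1,1]$, $D_\epsilon(x)$ has order $\min\{x^2,\epsilon|x|\}$. In the definition of $c_\epsilon$, this minimum is taken action by action. A direction can change a few means by a lot, which privacy hides, and many means by a little, which noise hides. An allocation can therefore satisfy the quadratic and linear constraints separately and still miss that direction. The upper envelope comes from three allocations that avoid this problem. For the converse, we realise each supporting line of $\varphi$ by a family of sparse sign vectors. Full proofs are in the appendix.

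## 4 A Linear Bandit Algorithm with $\epsilon$-global DP

The algorithm runs in episodes. Episode $k$ guesses the optimal actions and tests the guess on fresh rewards, with error probability below $e^{-k}$. Only the test outcomes are carried forward.

**Clipped Likelihood Ratios.** Let $\ell_x(y)=e^{-xy+x^2/2}$ be the density of $\mathcal N(0,1)$ with respect to $\mathcal N(x,1)$. Define
$$f_x(y)=\log\mathrm{Clip}_{[\kappa,\,e^\epsilon\kappa]}(\ell_x(y)),$$
where $\kappa\in[e^{-\epsilon},1]$ is the smallest value for which $\mathbb Ee^{f_x(Y+x)}=1$. It exists by the intermediate value theorem. The function $f_x$ is monotone, and its range has length at most $\epsilon$. Different alternatives need different statistics, but their infimum still has sensitivity $\epsilon$. One Laplace variable therefore suffices to test all alternatives.

**Private Means.** Set $\eta_k=k^{-1/8}$ and $M_k=\log(k+1)$. In episode $k$, the routine $\mathrm{Mean}(a,m)$ pulls $a$ a further $m$ times and clips these rewards to $[-M_k,M_k]$. It returns their average plus $\mathrm{Lap}(2M_k/(m\epsilon))$ noise.

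**Algorithm 1.** Set the credit $S_a=0$ for every $a\in\mathcal A$. Break all ties by a fixed rule. For $k=1,2,\dots$:

1. *Estimate.* Compute $\hat\mu_a=\mathrm{Mean}(a,\lceil\sqrt k\rceil)$ for all $a\in\mathcal A$. Put
$$\hat\Delta_a=\max_b\hat\mu_b-\hat\mu_a,\qquad\mathcal B=\{a:\hat\Delta_a\le2\eta_k\},\qquad x_a(\theta')=\langle a,\theta'\rangle-\hat\mu_a.$$
Let $\mathcal C$ be the set of $\theta'$ that have an optimal action outside $\mathcal B$ and satisfy $|x_b(\theta')|\le3\eta_k$ for all $b\in\mathcal B$.

2. *Plan.* Choose integers $0\le N_a\le kM_k$, for $a\notin\mathcal B$, that minimise $\sum_{a\notin\mathcal B}N_a\hat\Delta_a$ subject to
$$\sum_{a\notin\mathcal B}N_aD_\epsilon(x_a(\theta'))\ge k+2k^{0.9}\quad\text{for all }\theta'\in\mathcal C.$$
If there is no solution, go to Line 4.

3. *Test.* Pull each $a\notin\mathcal B$ exactly $N_a$ times, obtaining rewards $R_{a,i}$. With $\inf\emptyset=+\infty$, set
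$$Z=\inf_{\theta'\in\mathcal C}\sum_{a\notin\mathcal B}\sum_{i\le N_a}f_{x_a(\theta')}(R_{a,i}-\hat\mu_a).$$
Compute $\tilde\mu_b=\mathrm{Mean}(b,k^2)$ for all $b\in\mathcal B$. If $Z+\mathrm{Lap}(1)\ge k+k^{0.9}$ and $\max_{b\in\mathcal B}|\tilde\mu_b-\hat\mu_b|\le2\eta_k$, add $k$ to $S_b$ for every $b\in\mathcal B$.

4. *Exploit.* Play an action $a$ of largest credit for $\lfloor e^{S_a}/k^2\rfloor$ steps.

**Theorem 4 (Privacy and regret).** Algorithm 1 is $\epsilon$-global DP. For every $\theta\in\mathbb R^d$, including those with several optimal actions,
$$\limsup_{T\to\infty}\frac{\mathrm{Reg}_T(\theta)}{\log T}\le c_\epsilon.$$
In particular, the algorithm is consistent.

## 5 Conclusion and Future Works

The privacy–regret curve of a linear bandit starts at the non-private coefficient and ends with a slope given by a 1-summing constant. Between the two, it can follow any concave function within the envelopes of Theorem 3.

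Our results are asymptotic in $T$, and we make no claim about the finite-time or computational efficiency of Algorithm 1. The classification assumes gaps at most one, and its constructions can use exponentially many actions. For larger gaps, $D_\epsilon$ saturates at $\epsilon$. We leave that case open, as well as the classification under a bound on the number of actions.

# Appendix

## A Distinguishing Gaussian Environments under Global DP

Write $m_s(x)=\min\{x^2,|x|/s\}$, with $m_0(x)=x^2$.

**Lemma 1 (Properties of $D_\epsilon$).**

- (a) If $h\ge0$ is measurable and $\sup h\le e^\epsilon\inf h$, then $\mathbb E[h(Y)e^{-f_x(Y)}]\le\mathbb Eh(Y+x)$.
- (b) $D_\epsilon(x)=\mathbb Ef_x(Y)$.
- (c) $D_\epsilon$ is even, Lipschitz and nondecreasing in $|x|$.
- (d) For every $\lambda\in[0,\epsilon]$,
$$\frac{\lambda|x|}{\sqrt{2\pi}}\Big(1-\frac{x^2}{24}\Big)-\frac{\lambda^2}8\le D_\epsilon(x)\le\min\Big\{\frac{x^2}2,\frac{\epsilon|x|}{\sqrt{2\pi}}\Big\}.$$
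In particular, $\frac14m_{1/\epsilon}\le D_\epsilon\le\frac12m_{1/\epsilon}$ on $[-1,1]$.

*Proof.* (a) Let $Q=\mathcal N(x,1)$, $E=e^{f_x}$ and $h_0=\inf h$. The left side minus the right side equals $\mathbb E_Q[(h/E)(\ell_x-E)]$. Where $\ell_x>E$, we have $E=e^\epsilon\kappa$, so $h/E\le h_0/\kappa$. Where $\ell_x<E$, we have $E=\kappa$, so $h/E\ge h_0/\kappa$. The difference is therefore at most $(h_0/\kappa)\mathbb E_Q[\ell_x-E]=0$.

(b) For $f:\mathbb R\to[0,\epsilon]$, Jensen's inequality and (a) give
$$\mathbb E[f(Y)-f_x(Y)]\le\log\mathbb Ee^{f(Y)-f_x(Y)}\le\log\mathbb Ee^{f(Y+x)}.$$
Equality holds for $f=f_x-\log\kappa$.

(c) Evenness follows by reflection. For each $f:\mathbb R\to[0,\epsilon]$, the map $x\mapsto\mathbb Ee^{f(Y+x)}$ is at least one and $e^\epsilon$-Lipschitz. Hence $D_\epsilon$ is $e^\epsilon$-Lipschitz. For $0\le x\le x'$, the function $f_x$ is nonincreasing, so $\mathbb Ee^{f_x(Y+x')}\le1$. Using $f_x-\log\kappa$ in the supremum gives $D_\epsilon(x')\ge D_\epsilon(x)$.

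(d) The TV distance between $\mathcal N(0,1)$ and $\mathcal N(x,1)$ is $t=\mathbb P(|Y|\le|x|/2)$. It satisfies
$$|x|(1-x^2/24)\le\sqrt{2\pi}\,t\le|x|.$$
The Donsker–Varadhan inequality gives $D_\epsilon(x)\le x^2/2$, and Jensen's inequality gives $D_\epsilon(x)\le\epsilon t$. For $x\ge0$, take $f(y)=\lambda\mathbf 1\{y\le x/2\}$. Hoeffding's lemma gives $D_\epsilon(x)\ge\lambda t-\lambda^2/8$. For the last claim, choose $\lambda=\min\{\epsilon,|x|\}$ and use $t\ge0.38|x|$. ∎

**Lemma 2 (KL decomposition).** Let $\mathbb M_\theta$ be the law of $(A_1,\dots,A_T)$ under an $\epsilon$-global DP policy. Then
$$\mathrm{KL}(\mathbb M_\theta\|\mathbb M_{\theta'})\le\sum_{a\in\mathcal A}\mathbb E_\theta[N_a(T)]\,D_\epsilon(\langle a,\theta'-\theta\rangle).$$

*Proof.* Let $P_a$ and $Q_a$ be the reward laws under $\theta$ and $\theta'$, and put $F_a(r)=f_{\langle a,\theta'-\theta\rangle}(r-\mu_a)$. For a fixed action sequence,
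$$\mathbb M_{\theta'}(a^T)=\int\pi(a^T\mid r^T)\prod_tQ_{a_t}(dr_t).$$
Replace $Q_{a_t}$ by $e^{-F_{a_t}}P_{a_t}$, one coordinate at a time. After the other coordinates are integrated out, Definition 1 shows that the integrand satisfies the hypothesis of Lemma 1(a). So no replacement increases the integral, and
$$\mathbb M_{\theta'}(a^T)\ge\mathbb E_\theta\Big[\mathbf 1\{A^T=a^T\}\,e^{-\sum_tF_{A_t}(R_t)}\Big].$$
By Jensen's inequality, whenever $\mathbb M_\theta(a^T)>0$,
$$\log\frac{\mathbb M_\theta(a^T)}{\mathbb M_{\theta'}(a^T)}\le\mathbb E_\theta\Big[\sum_tF_{A_t}(R_t)\,\Big|\,A^T=a^T\Big].$$
Average over $a^T$. Given $A_t$, the reward $R_t$ has law $P_{A_t}$, so Lemma 1(b) concludes. ∎

## B Lower Bound on Regret: Proof of Theorem 1

**Step 1: A limiting allocation.** We may assume that the limit inferior is finite. Choose a subsequence that attains it and along which $\mathbb E_\theta[N_a(T)]/\log T\to\alpha_a$ for all $a\in\mathcal S$. It suffices to show that $\alpha$ is $D_\epsilon$-feasible.

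**Step 2: A confusing parameter.** Let $\|v\|_\theta=1$. After changing the sign of $v$ if needed, $\langle a,v\rangle=\Delta_a$ for some $a\in\mathcal S$. For $\gamma\in(0,1)$, set $\theta'=\theta+(1+\gamma)v$. Under $\theta'$, every action of $\mathcal A^*$ has gap at least $\gamma\Delta_-$.

**Step 3: From regret to divergence.** Apply the Bretagnolle–Huber inequality to the event that at least half of the pulls lie in $\mathcal S$. This gives
$$\mathrm{Reg}_T(\theta)+\mathrm{Reg}_T(\theta')\ge\tfrac14\gamma\Delta_-T\,e^{-\mathrm{KL}(\mathbb M_\theta\|\mathbb M_{\theta'})}.$$
By consistency, the divergence is at least $(1-o(1))\log T$. Optimal actions contribute zero in Lemma 2, so $\sum_a\alpha_aD_\epsilon((1+\gamma)\langle a,v\rangle)\ge1$. Let $\gamma\to0$. ∎

## C The Geometry of the Optimal Regret

### C.1 Quadratic Designs

In this subsection, we identify each action with its orthogonal projection on $X$.

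**Lemma 3.** The minimum of $\sum_a\alpha_a\Delta_a^2$ over $x^2$-feasible allocations is $n$. Hence $n/\Delta_+\le c_\infty/2\le n/\Delta_-$.

*Proof.* Let $H=\sum_a\alpha_aaa^\top$, acting on $X$. Feasibility means that $H$ is invertible and $\|a\|^2_{H^{-1}}\le\Delta_a^2$ for all $a\in\mathcal S$. Thus
$$n=\sum_a\alpha_a\|a\|^2_{H^{-1}}\le\sum_a\alpha_a\Delta_a^2.$$
For equality, let $(p_a)$ be the design of Lemma 5 for the vectors $a/\Delta_a$, and take $\alpha_a=np_a/\Delta_a^2$. The bounds on $c_\infty/2=\mathrm{val}(x^2)$ follow. ∎

**Lemma 4 (Making a design private).** With $u=c_\infty/2$, for all $s\ge0$,
$$\mathrm{val}(m_s)\le4\min\big\{u+\sqrt{n\Delta_+u}\,s,\ \ n/\Delta_-+ns\big\}.$$

*Proof.* **Step 1: Sparsifying.** Let $\alpha$ be $x^2$-feasible and let $j\in\{1,2\}$. There is an $x^2$-feasible $\tilde\alpha$, supported on at most $4n$ actions, with
$$\sum_a\tilde\alpha_a\Delta_a^j\le4\sum_a\alpha_a\Delta_a^j.$$
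If the support of $\alpha$ is already this small, take $\tilde\alpha=\alpha$. Otherwise, apply Lemma 6 with $r=4n$ to the vectors $\sqrt{\alpha_a}H^{-1/2}a$ and the costs $\alpha_a\Delta_a^j$. Then set $\tilde\alpha_a=4t_a\alpha_a$.

**Step 2: Adding pulls.** Let $\beta_a=\tilde\alpha_a+s\sqrt{\tilde\alpha_a}$. For a unit vector $v$, put $y_a=\sqrt{\tilde\alpha_a}\,|\langle a,v\rangle|$, so that $\sum_ay_a^2\ge1$. Then
$$\sum_a\beta_am_s(\langle a,v\rangle)\ge\sum_a\min\{y_a^2,y_a\}\ge1.$$
The last inequality holds because either some $y_a\ge1$, or every minimum equals $y_a^2$. So $\beta$ is $m_s$-feasible.

**Step 3: The cost.** By Cauchy–Schwarz, the cost of $\beta$ is at most
$$\sum_a\tilde\alpha_a\Delta_a+s\Big(4n\sum_a\tilde\alpha_a\Delta_a^2\Big)^{1/2}.$$
For the first bound, start from an allocation of cost $u$ and take $j=1$. For the second, start from the minimiser in Lemma 3 and take $j=2$. ∎

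### C.2 Proof of Theorem 2

Let $\beta$ be an $|x|$-feasible allocation of cost $\sigma$.

**Step 1: The range of $\sigma$.** By Cauchy–Schwarz, $\alpha_a=\sigma\beta_a/\Delta_a$ is $x^2$-feasible. Lemma 3 then gives $\sigma^2=\sum_a\alpha_a\Delta_a^2\ge n$.

For the upper bound, choose $n$ of the functionals $\langle a,\cdot\rangle/\Delta_a$ on $X$ with the largest absolute determinant. By Cramer's rule, every other one is a combination of these with coefficients in $[-1,1]$. Giving weight $1/\Delta_a$ to each chosen action is therefore $|x|$-feasible, at cost $n$.

**Step 2: The bounds on $c_\epsilon$.** The lower bound follows from $D_\epsilon(x)\le\epsilon|x|/\sqrt{2\pi}$.

For the upper bound, put $\omega=(1-\Delta_+^2/24)/\sqrt{2\pi}\ge0.38$ and $z=\sigma/(8\Delta_-)$. Since $\sum_a\beta_a\le\sigma/\Delta_-$, Lemma 1(d) gives, for every unit $v$ and every $\lambda\in[0,\epsilon]$,
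$$\sum_a\beta_aD_\epsilon(\langle a,v\rangle)\ge\lambda\omega-z\lambda^2.$$
At $\lambda=\epsilon\omega/(\omega+2z\epsilon)$, the right side is
$$\frac{\epsilon\omega^2(\omega+z\epsilon)}{(\omega+2z\epsilon)^2}\ge\frac{\epsilon\omega^2}{\omega+4z\epsilon}.$$
Rescaling $\beta$ gives $c_\epsilon\le\sigma/(\omega\epsilon)+\sigma^2/(2\omega^2\Delta_-)$, and $1/(2\omega^2)\le4$. ∎

### C.3 Proof of Proposition 1

Multiplying $\theta$ by $\lambda>0$ and dividing $\alpha$ by $\lambda$ preserves both cost and $|x|$-feasibility.

(a) For a basis, $\mathrm{val}(g)=\sum_a\Delta_a/g(\Delta_a)$, which equals $n$ for $g(x)=|x|$.

(b) Let $a$ differ from $a^*$ on the coordinate set $I$. Then $\Delta_a=2\sum_{i\in I}|\theta_i|$ and $|\langle a,v\rangle|=2|\sum_{i\in I}a^*_iv_i|$ for $v\in X$. Hence $\|v\|_\theta=\max_i|v_i|/|\theta_i|$. Each pair of coordinates supports a unit vector of $X$. Apply (2) to such vectors on $\lfloor d/2\rfloor$ disjoint pairs.

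(c) Identify $X$ with $\mathbb R^n$, so that $\|v\|_\theta=\|v\|_1/\Delta$. For uniform $b\in\{\pm1\}^n$, Khintchine's inequality gives
$$\mathbb E|\langle b,v\rangle|\ge\|v\|_2/\sqrt3\ge\|v\|_1/\sqrt{3n}.$$
So the uniform allocation of total mass $\sqrt{3n}/\Delta$ is feasible.

(d) Take $\|\theta\|_2=1$, $M=\sqrt{2\log K}$ and $\gamma=1/(8q)$. The following events have probability tending to one.

- All actions have Euclidean norm at most $2\sqrt d$, all gaps are at most $3M$, and $\max_a\mu_a\ge(1-\gamma/2)M$. These are standard Gaussian estimates.
- At most $\sqrt d$ actions have $\mu_a\ge(1-\gamma)M$. Indeed, their expected number is at most $K^{2\gamma}\le d^{1/4}$. Call these actions *near*.
- For all $v$, $\frac1K\sum_{b\in\mathcal A}|\langle b,v\rangle|\ge\frac12\|v\|_2$. Indeed, by symmetrisation and contraction, the infimum of the left side over the Euclidean sphere has mean at least $\sqrt{2/\pi}-2\sqrt{d/K}>0.59$. It is a $K^{-1/2}$-Lipschitz function of the Gaussian entries, so it concentrates.

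On these events, every action $a$ that is not near has $\Delta_a\ge\gamma M/2$. For $v\in X$, it follows that
$$\frac{|\langle a,v\rangle|}{\Delta_a}\le\frac{8\sqrt d}{\gamma MK}\sum_{b\in\mathcal S}|\langle b,v\rangle|.$$
Give every suboptimal action weight $8\sqrt d/(\gamma MK)$, and give each near one a further $1/\Delta_a$. This allocation is feasible and costs at most $(192q+1)\sqrt d$. The lower bound is Theorem 2, since $n=d-1$ almost surely. ∎

### C.4 Proof of Theorem 3

Let $V(s)=\mathrm{val}(m_s)$. By Lemma 1(d),
$$2V(1/\epsilon)\le c_\epsilon\le4V(1/\epsilon).\tag{3}$$

**Part (a), Step 1: The envelopes.** Put $u=c_\infty/2$, $w=\sigma$ and $U=U_{u,w}$. By Lemma 3 and Theorem 2, these parameters lie in the required ranges. Each line in $U$ therefore has intercept at least $u$ and slope at least $w$, so $U(s)\ge\max\{u,ws\}$.

Since $m_s(x)\le x^2$ and $m_s(x)\le|x|/s$, we have $V(s)\ge\max\{u,ws\}$. Lemma 4 bounds $V$ by four times each of the first two lines of $U$. Theorem 2 and (3) bound it by twice the third. Thus $V\le4U$.

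**Step 2: Concavity.** For $t>0$, we have $m_s\ge m_t/\max\{1,s/t\}$, and so $V(s)\le V(t)(1+s/t)$. Define
$$\psi(s)=\inf_{t>0}V(t)(1+s/t).$$
This function is concave and satisfies $\psi\ge V$. Taking $t=s$ gives $\psi(s)\le2V(s)$ for $s>0$.

Hence $\varphi=\min\{\psi,U\}$ is admissible, and $V/4\le\varphi\le2V$ on $(0,\infty)$. Together with (3), this proves (a).

**Part (b), Step 1: Finitely many supporting lines.** Let $A+Bs$ be a supporting line of $\varphi$ at a point $t>0$. The lower envelope gives $A\ge u$ and $B\ge w$. Comparing $A+Bt=\varphi(t)$ with the first and third lines of $U_{u,w}$ then gives
$$u\le A\le w^2/\Delta_-,\qquad w\le B\le\sqrt{n\Delta_+u}.\tag{4}$$
Partition this rectangle into finitely many cells, in each of which both coordinates vary by a factor of at most two. Keep one supporting line from every cell that contains one. Every kept line lies above $\varphi$, and their minimum is at most $2\varphi$ on $(0,\infty)$.

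**Step 2: One family of actions per line.** For a kept line, set
$$\Delta=\min\{\Delta_+,B^2/A\},\qquad p=\frac{A\Delta}{B^2},\qquad\tau=\frac1{pB}.$$
From (4) and the ranges of $u$ and $w$,
$$B^2/A\ge\Delta_-,\qquad A\Delta_+\ge\max\{n,B^2/n\},\qquad B^2\ge n.$$
Therefore $\Delta\in[\Delta_-,\Delta_+]$, $p\in[1/n,1]$ and $np\tau^2=n/(A\Delta)\le1$.

Add one more line, $(A,B)=(n/\Delta_-,n)$, with parameters $(\Delta,p,\tau)=(\Delta_-,1/n,1)$. It also lies above $\varphi$. Every line now satisfies
$$p\,m_s(\Delta\tau)=\frac{\Delta}{\max\{A,Bs\}}.\tag{5}$$

For each line, take all $b\in\{0,\pm\tau\}^n$ with exactly $\lfloor pn\rfloor$ nonzero entries, and create the actions $(1-\Delta,\Delta b)$. Add the action $a^*=(1,0)$ and set $\theta=(1,0)$. The actions span $\mathbb R^{n+1}$, and each family has gap $\Delta$.

Identify $X=\{0\}\times\mathbb R^n$ with $\mathbb R^n$. Then $\|v\|_\theta=\max_b|\langle b,v\rangle|$. Every $b$ has $\|b\|_2\le1$, and the added family consists of the vectors $\pm e_i$. Hence
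$$\|v\|_\infty\le\|v\|_\theta\le\|v\|_2.$$

**Step 3: Lower bound on $V$.** Each $e_i$ is a unit vector. Average the feasibility constraints over $v=e_1,\dots,e_n$. In this average, an action in the family of $(A,B)$ has coefficient at most $p\,m_s(\Delta\tau)$. By (5),
$$V(s)\ge\min_{(A,B)}\max\{A,Bs\}\ge\varphi(s)/2.$$

**Step 4: Upper bound on $V$.** Fix a family and draw $b$ uniformly from it. Let $\|v\|_\theta=1$, so that $\|v\|_2\ge1$. Put
$$W=\frac{\langle b,v\rangle}{\tau\|v\|_2},\qquad p'=\frac{\lfloor pn\rfloor}n\ge\frac p2.$$
The signs of $b$ are independent given its support. Expanding the moments gives $\mathbb EW^2=p'$ and $\mathbb EW^4\le3p'$. For all real $y$ and $z$,
$$m_s(zy)\ge m_s(z)\min\{y^2,|y|\},\qquad\min\{y^2,|y|\}\ge y^2-\tfrac4{27}y^4.$$
Therefore
$$\mathbb E\,m_s(\Delta\langle b,v\rangle)\ge\mathbb E\,m_s(\Delta\tau W)\ge\tfrac59p'\,m_s(\Delta\tau)\ge\tfrac14p\,m_s(\Delta\tau).$$
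By (5), the uniform allocation on this family with cost $4\max\{A,Bs\}$ is $m_s$-feasible. Choosing the best family gives $V(s)\le8\varphi(s)$ for $s>0$. Steps 3 and 4, together with (3), prove (b). ∎

## D Privacy and Regret of Algorithm 1: Proof of Theorem 4

**Step 1: Privacy.** The actions are a deterministic function of the noisy statistics $\hat\mu_a$, $\tilde\mu_b$ and $Z+\mathrm{Lap}(1)$. The earlier noisy statistics determine the form of the next one and the time steps that it uses. No time step is used twice.

A clipped average has sensitivity $2M_k/m$. If $\mathcal C\neq\emptyset$, then $Z$ is an infimum of uniformly bounded functions of sensitivity $\epsilon$, so it has sensitivity $\epsilon$. If $\mathcal C=\emptyset$, it uses no rewards.

On a fixed reward sequence, the joint density of the noisy statistics is a product of Laplace densities. Changing one reward changes at most one factor, by a ratio of at most $e^\epsilon$. Post-processing gives Definition 1.

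**Step 2: Accuracy of the means.** From now on, fix $\theta$ with $\mathcal S\ne\emptyset$. Constants may depend on $(\mathcal A,\theta,\epsilon)$, and $k$ is large. Lines 1–3 use only $k$ and fresh randomness, so their outcomes are independent across episodes.

The clipping bias is $o(\eta_k)$ by the Gaussian tail bound. Hoeffding's inequality and the Laplace tail give
$$\mathbb P\big(|\mathrm{Mean}(a,m)-\mu_a|>\eta_k\big)\le3\exp\Big(-\frac{m\eta_k^2}{18M_k^2}\Big).\tag{6}$$
For $m=\lceil\sqrt k\rceil$, this is $o(k^{-2})$. For $m=k^2$, it is at most $e^{-2k}$.

Let $G_k$ be the event that $|\hat\mu_a-\mu_a|\le\eta_k$ for all $a\in\mathcal A$. On $G_k$, we have $\mathcal B=\mathcal A^*$.

**Step 3: Suboptimal actions are rarely credited.** Condition on Line 1, and suppose that $\mathcal B$ contains some $a\in\mathcal S$. There are two cases.

- Some $b\in\mathcal B$ has $|\mu_b-\hat\mu_b|>3\eta_k$. Then the test passes only if $|\tilde\mu_b-\mu_b|>\eta_k$. By (6), this has probability at most $e^{-2k}$.
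- Otherwise, every $b\in\mathcal B$ has $\mu_b\le\mu_a+8\eta_k$, so $\mathcal B$ contains no optimal action and $\theta\in\mathcal C$. The normalisation of $f_x$ gives $\mathbb Ee^Z\le1$. Since $\mathbb P(\mathrm{Lap}(1)\ge y)\le e^{-y}$ for all real $y$, the test passes with probability at most $e^{-k-k^{0.9}}$.

By independence, each $a\in\mathcal S$ satisfies, after any episode,
$$\mathbb Ee^{S_a}\le C\prod_{k\ge1}\big(1+e^{-k^{0.9}}\big)<\infty,$$
where $C$ accounts for finitely many early episodes. Since $\sum_kk^{-2}<\infty$, Line 4 contributes $O(1)$ expected regret over all episodes.

**Step 4: The cost of an episode.** Fix $\gamma>0$ and a $D_\epsilon$-feasible $\alpha$ of cost at most $c_\epsilon+\gamma$. Work on $G_k$ and take $\theta'\in\mathcal C$.

Write $\theta'-\theta=v+z$, with $v\in X$ and $z\in\mathrm{span}\,\mathcal A^*$. We have $|\langle b,z\rangle|\le4\eta_k$ for all $b\in\mathcal A^*$, so $\|z\|_2=O(\eta_k)$. Some action of $\mathcal S$ is optimal for $\theta'$, so $\|v\|_\theta\ge1-O(\eta_k)$. If $n=0$, this shows that $\mathcal C$ is empty. Otherwise, with $\bar v=v/\|v\|_\theta$,
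$$|x_a(\theta')|\ge|\langle a,\bar v\rangle|-O(\eta_k)\quad\text{for all }a\in\mathcal S.$$
By Lemma 1(c), $\sum_a\alpha_aD_\epsilon(x_a(\theta'))\ge1-O(\eta_k)$, uniformly over $\mathcal C$. Hence $N_a=\lceil(1+\gamma)k\alpha_a\rceil$ is a feasible plan in Line 2.

On $G_k$, we also have $|\hat\Delta_a-\Delta_a|\le2\eta_k$. The chosen plan therefore has regret at most $((1+\gamma)(c_\epsilon+\gamma)+o(1))k$. Line 1 costs $O(\sqrt k)$, and the pulls of $\mathcal B$ cost nothing. Off $G_k$, Lines 1–3 cost $O(k^2)$.

As $\gamma$ is arbitrary, the expected regret $r_k$ of Lines 1–3 satisfies
$$r_k\le(c_\epsilon+o(1))\,k.$$

**Step 5: Optimal actions are usually credited.** Condition on an outcome of Line 1 in $G_k$. For $N_a\ge1$, let $\hat F_a$ be the empirical distribution function of the values $R_{a,i}-\hat\mu_a$. Let $\Phi$ be the standard normal distribution function.

Each $f_x$ is monotone with range of length at most $\epsilon$. Integration by parts and Lemma 1(b) give, simultaneously for all $x$,
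$$\Big|\int f_x\,d\hat F_a-D_\epsilon(x)\Big|\le\epsilon\|\hat F_a-\Phi\|_\infty.$$
Thus
$$Z\ge k+2k^{0.9}-\epsilon\sum_aN_a\|\hat F_a-\Phi\|_\infty.$$
By the Dvoretzky–Kiefer–Wolfowitz inequality, the last sum has expectation
$$O\Big(\sum_a\big(\sqrt{N_a}+N_a\eta_k\big)\Big)=O(k^{7/8}\log k)=o(k^{0.9}).$$
By Markov's inequality and (6), episode $k$ credits all of $\mathcal A^*$ with probability tending to one.

**Step 6: Counting the episodes.** Fix $a^*\in\mathcal A^*$ and $\gamma>0$, and let $k_T=\lceil(1+\gamma)\sqrt{2\log T}\rceil$. After episode $k$, the credit $S_{a^*}$ is a sum of $k$ independent variables in $[0,k]$. By Step 5, its mean is $(1+o(1))k^2/2$.

Episode $k+1$ can start by time $T$ only if $S_{a^*}\le\log T+2\log k$. For large $T$ and all $k\ge k_T$, Hoeffding's inequality bounds the probability of this event by $e^{-C_\gamma k}$, for some $C_\gamma>0$.

Whether an episode starts by time $T$ is independent of the outcome of its Lines 1–3. Combining Steps 3 and 4,
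$$\mathrm{Reg}_T(\theta)\le\sum_{k\le k_T}r_k+\sum_{k\ge k_T}r_{k+1}e^{-C_\gamma k}+O(1)\le\big((1+\gamma)^2c_\epsilon+o(1)\big)\log T.$$
Let $\gamma\to0$. ∎

## E Existing Technical Results

**Lemma 5 (Kiefer and Wolfowitz, 1960).** If $b_1,\dots,b_m$ span $\mathbb R^n$, there is a probability vector $p$ such that $H=\sum_ip_ib_ib_i^\top$ is invertible and $\max_ib_i^\top H^{-1}b_i=n$.

**Lemma 6 (Dual-set spectral–Frobenius sparsification; Boutsidis et al., 2014).** Let $u_1,\dots,u_m\in\mathbb R^n$ satisfy $\sum_iu_iu_i^\top=I$. Let $q_1,\dots,q_m\ge0$, and let $r$ be an integer with $n<r\le m$. There are weights $t_i\ge0$, at most $r$ of them nonzero, such that
$$\sum_it_iu_iu_i^\top\succeq\big(1-\sqrt{n/r}\big)^2I\qquad\text{and}\qquad\sum_it_iq_i\le\sum_iq_i.$$
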